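# WHEN DOES CONTROL CONSISTENCY FIND THE BRIDGE? GLOBAL CONVERGENCE AND ROTATIONAL FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Control-consistency methods learn a diffusion bridge by forcing trajectories to the endpoint and regressing the control on its transported future values. Existing theory identifies the outcome with the bridge only for elliptic noise and gradient covectors, and it does not show that training converges. We study additive noise of any rank, with controllable linear coupling and a Lipschitz force. We prove that self-consistency and integrable arrival at the endpoint determine the bridge, with no gradient assumption. With exact finite-horizon targets, the training iteration converges geometrically in path-space KL divergence, for every horizon, window and guided initialization, and it is stable under on-policy regression error. For state-dependent noise, identification is false. We construct a smooth, uniformly elliptic diffusion on the plane with a rotational self-consistent covector that reaches the endpoint and obeys the same size bound as the true score.

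## 1 INTRODUCTION

Control Consistency Diffusion Bridges (CCDB; Howard et al., 2026) rest on the fact that the bridge covector, pulled back by the reference Jacobian, is a martingale. Finite-Horizon Bridge Control (FBC; Anonymous, 2027) carries this principle to rank-deficient noise by recovering the covector from a window of executable controls. Both methods presume that a self-consistent control which reaches the endpoint is the bridge, and that repeated regression finds it.

Howard et al. prove the first statement for elliptic noise and gradient covectors. They leave open whether rotational solutions exist otherwise. The question is pressing under rank deficiency, because FBC learns only the projection $v=G^\top u$ and has no covector on which to impose gradient structure. For the second statement, the available result is a contraction on a short preterminal interval, with the true covector supplied at its end (Anonymous, 2027, Theorem B.10).

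The difficulty is the hard endpoint. The control has infinite energy and no terminal value, so backward induction has no starting point. We show that whether the endpoint can replace a terminal value depends on the geometry of the noise.

Our contributions are:

- We identify the bridge from self-consistency and pinning alone, for additive noise of any rank and any controllability depth (Theorem 4.1).
- We prove global geometric convergence of the training iteration. The iteration count is at most linear in the dimension and the inverse noise variance (Theorem 4.3).
- We construct a rotational self-consistent pinned process with uniformly elliptic noise on $\mathbb R^2$. The gradient condition of Howard et al. therefore cannot be dropped for state-dependent noise (Theorem 5.1).

## 2 RELATED WORK

**Bridges and control-based learning.** Our additive model class is essentially the degenerate class of Delyon & Hu (2006). The Gaussian guide and its likelihood ratio come from guided proposals (Schauer et al., 2017; Bierkens et al., 2020). Exponential convergence is known for policy iteration and for mirror flows with regular terminal costs (Kerimkulov et al., 2020; Bai et al., 2026). Domingo-Enrich & Han (2026) relate adjoint matching to the maximum principle. These results do not cover pinning.

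**Steering, uniqueness and shock layers.** Steering the linearized flow by an adapted control is a standard route to Bismut formulas (Arnaudon & Thalmaier, 2010). Our window kernel is of the type used by Guillin & Wang (2012) and Wang & Zhang (2013). The convergence proof combines a relative-entropy Picard estimate, as in Lacker (2018), with the logarithmic truncation of Yudovich (1963). The counterexample uses a viscous shock expansion in the manner of Goodman & Xin (1992).

## 3 PRELIMINARIES

Let $\mathbb P$ be the law of
$$dX_t=b(t,X_t)\,dt+G(X_t)\,dW_t,\qquad X_t\in\mathbb R^n,\quad W_t\in\mathbb R^m,$$
and let $J_{t|s}$ be the Jacobian of its flow. For a locally bounded measurable control $v$ on $[0,T)\times\mathbb R^n$, let $\mathbb Q^v_{s,x}$ be the law from $X_s=x$ when $dW=v\,dt+dB$ with $B$ Brownian. We consider only controls that do not cause explosion before $T$. A covector field $u$, with $v=G^\top u$, is *self-consistent* if
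$$u(s,x)=\mathbb E^v_{s,x}\big[J_{t|s}^\top u(t,X_t)\big]\qquad\text{for all }x\text{ and }0\le s<t<T. \tag{1}$$
For an endpoint $y$, put $h(t,x)=p(t,x;T,y)$, $u^\star=\nabla\log h$ and $v^\star=G^\top u^\star$. The bridge law is $\mathbb Q^\star=\mathbb Q^{v^\star}$.

**Assumption 3.1.** The matrix $G$ is constant with full column rank, and $b(t,x)=Ax+Gf(t,x)$ with $(A,G)$ controllable. The functions $f$ and $\nabla_xf$ are continuous, and $\|\nabla_xf\|\le L$.

This covers elliptic additive noise with any $C^1$ Lipschitz drift, underdamped Langevin dynamics with bounded curvature, and integrator chains of any length. Define
$$\Gamma_\ell=\int_0^\ell e^{-Ar}GG^\top e^{-A^\top r}dr,\qquad z(t,x)=e^{-A(T-t)}y-x,$$
$$D(t,x)=|\Gamma_{T-t}^{-1/2}z|,\qquad v^g(t,x)=G^\top\Gamma_{T-t}^{-1}z.$$
Thus $v^g$ is the Gaussian guide and $D$ is the control distance to the endpoint.

**Definition 3.2.** A control $v$ is *pinned* if there is $C_v<\infty$ such that, for all $(s,x)$,
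$$X_t\to y\quad\mathbb Q^v_{s,x}\text{-a.s.},\qquad \mathbb E^v_{s,x}\int_s^T|v(r,X_r)|\,dr\le C_v\,(1+D(s,x)).$$

## 4 CONTROL CONSISTENCY WITH A HARD ENDPOINT

Assumption 3.1 holds throughout this section. Proofs are in Appendix A.

### 4.1 Identification

**Theorem 4.1 (Identification).** *For every $T>0$ and $y\in\mathbb R^n$, the Doob covector $u^\star$ is the unique self-consistent covector whose control is pinned.*

Gradient structure is thus a conclusion. The candidate need not even be assumed continuous.

### 4.2 Exact Finite-Horizon Targets

Let $k_{s,r}=G^\top e^{-A^\top(r-s)}\Gamma_{T-s}^{-1}G$. An *exact kernel* is an $m\times m$ matrix $K_{s,r}$, jointly measurable in $(s,r,X_{[s,r]})$, such that along every path
$$\int_s^TJ_{r|s}^{-1}GK_{s,r}\,dr=G,\qquad \|K_{s,r}-k_{s,r}\|\le\kappa . \tag{2}$$
It defines a consistency map on executable controls:
$$(\mathcal Tv)(s,x)=\mathbb E^v_{s,x}\int_s^TK_{s,r}^\top v(r,X_r)\,dr .$$
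For a window length $\ell$ and a matrix $\Xi$, put $\zeta_\ell(t)=e^{At}(I-\Gamma_t\Gamma_\ell^{-1})$ and
$$K^{\ell,\Xi}_{s,r}=\big[G^\top e^{-A^\top(r-s)}\Gamma_\ell^{-1}+\nabla f(r,X_r)\,\zeta_\ell(r-s)\big]\,\Xi\;\mathbf 1_{\{r\le s+\ell\}}. \tag{3}$$
For any $\ell_0>0$, the choice $\Xi=G$, $\ell=\min(\ell_0,T-s)$ is an exact kernel. Its first term is the Gramian recovery of FBC. Its second term replaces FBC's approximate backward correction by an exact one.

For $A=0$ and invertible $G$, the choice $\ell_0=T$ gives the average-schedule SC2 target of CCDB. The average-schedule SC1 target also comes from an exact kernel, namely $K_{s,r}=G^{-1}J_{r|s}G/(T-s)$.

**Proposition 4.2 (Endpoint cancellation).** *Let $K$ be exact and $v$ pinned. Then*
$$\mathcal Tv-v^g=\mathbb E^v_{s,x}\Phi_v,\qquad \Phi_v=\int_s^T\big[(K_{s,r}-k_{s,r})^\top v-k_{s,r}^\top f\big](r,X_r)\,dr. \tag{4}$$
*If $v=G^\top u$ with $u$ self-consistent, then $\mathcal Tv=v$.*

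The singular part of the target is therefore the same for all pinned controls.

### 4.3 Global Convergence

Put
$$\Lambda=\sqrt n+|y|+\sup_t|f(t,0)|,\qquad w=\Lambda+D,\qquad \mathcal E=w(0,x_0)^2.$$
Let $\mathcal V_R$ be the set of measurable controls with $|v-v^g|\le Rw$, and let $\Pi_R$ be the pointwise projection onto it. Least-squares regression over $\mathcal V_R$ onto the detached target, with relaxation $\rho\in(0,1]$, gives
$$\bar v_{j+1}=\Pi_R\big((1-\rho)v_j+\rho\,\mathcal Tv_j\big).$$
Call a constant *structural* if it depends only on $T$, $L$, $\|A\|$, $\|G\|$, $\kappa$ and the degree of the minimal polynomial of $A$. That degree is two for underdamped dynamics with scalar friction, in any dimension.

**Theorem 4.3 (Global convergence).** *Let $K$ be exact. There is a structural $R_\star$ with $v^\star\in\mathcal V_{R_\star}$, and $v^\star$ is the only pinned fixed point of $\mathcal T$. Let $R\ge R_\star$, and let $v_0,v_1,\ldots\in\mathcal V_R$ satisfy*
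$$\mathbb E^{v_j}_{0,x_0}\int_0^T|v_{j+1}-\bar v_{j+1}|^2(t,X_t)\,dt\le\eta\qquad(j\ge0).$$
*Then, with $C,\theta>0$ depending only on $R$ and the structural data,*
$$\mathrm{KL}\big(\mathbb Q^\star_{0,x_0}\,\big\|\,\mathbb Q^{v_j}_{0,x_0}\big)\le e^{C\mathcal E}\big(e^{-\theta\rho j}+\eta^\theta/\rho\big). \tag{5}$$

With exact regression, KL error $\delta$ is reached in $O(\rho^{-1}(\mathcal E+\log(1/\delta)))$ iterations. If the noise is $\sqrt\varepsilon\,G\,dW$, rescaling the state by $\varepsilon^{-1/2}$ preserves the structural data and gives
$$\mathcal E\le 2n+2\varepsilon^{-1}\big(|y|+\sup_t|f(t,0)|+D(0,x_0)\big)^2.$$
So $O(1/\varepsilon)$ iterations suffice even when the transition has probability $e^{-c/\varepsilon}$.

The regression error is measured only on trajectories of the current control. Taking $v_j\equiv v$ and $\rho=1$ shows that the on-policy residual certifies any $v\in\mathcal V_R$:
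$$\mathrm{KL}(\mathbb Q^\star_{0,x_0}\|\mathbb Q^v_{0,x_0})\le e^{C\mathcal E}\Big(\mathbb E^v_{0,x_0}\int_0^T|v-\mathcal Tv|^2dt\Big)^\theta .$$

## 5 NOISE GEOMETRY AND ROTATIONAL FIXED POINTS

### 5.1 State-Dependent Noise

**Theorem 5.1 (Rotational fixed point).** *Let $n=m=2$ and $T=1$. There exist:*

- *a smooth invertible $G(x)$, equal to $I$ outside a compact set;*
- *a smooth drift $b$ on $[0,T]\times\mathbb R^2$, bounded with all its derivatives;*
- *an endpoint $y$ and a smooth self-consistent covector $u$,*

*such that $G^\top u$ is pinned, with $D=|x-y|/\sqrt{T-t}$, and*
$$|u(t,x)|\le C\Big(\frac1{\sqrt{T-t}}+\frac{|x-y|}{T-t}\Big),\qquad \operatorname{curl}u\not\equiv0. \tag{6}$$
*For every initial state $x_0$, the controlled law differs from the bridge.*

The proof, in Appendix B, uses a segment of the cut locus of $y$ along which two families of minimizing geodesics leave in opposite directions. There the score has a shock of width $T-t$. Displacing the shock by $(T-t)\psi$ changes the odds of the two routes. Self-consistency does not determine $\psi$, and a $\psi$ that varies along the segment creates curl. Under Assumption 3.1 the leading short-time geometry is Gaussian and has no cut locus.

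### 5.2 Explicit Examples

**Angular variables.** Let $(A,G)$ be controllable with $m=1$, and suppose $Ae=0$ with $e\ne0$. Take $f=0$ and consider the state modulo $\mathbb Ze$. Free underdamped motion of an angle is the main case. Let $u_\sigma$ be the Doob covector for endpoint $0$ and noise $\sigma G$. For two independent copies with noise $G$, an integer $c\neq0$ and $\sigma^2=1+c^2$, set
$$u^{(2)}=u_1(t,x^{(2)}),\qquad u^{(1)}=\sigma^2u_\sigma(t,x^{(1)}+cx^{(2)})-c\,u^{(2)}.$$
Then $X^{(2)}$ and $X^{(1)}+cX^{(2)}$ are each a true bridge to $0$, so $X_t\to0$. The Jacobian is $e^{A(t-s)}$ in both copies, so (1) holds by linearity.

The component $u^{(2)}$ does not depend on $x^{(1)}$. The component $u^{(1)}$ does depend on $x^{(2)}$: otherwise $\nabla u_1$ would be constant in space, whereas a periodized Gaussian is not log-quadratic. Thus $u$ is rotational.

**Integrability.** The moment condition in Definition 3.2 cannot be omitted. For planar Brownian motion and $\tau=T-t$, put
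$$M=e^{(2x_1-1)/(2\tau)},\qquad u=\tau^{-1}(-x_1,\,M-x_2).$$
Here $M$ is the density of the bridge to $1$ with respect to the bridge to $0$. It is therefore a martingale on $[s,T)$, and so is $u$. Almost surely $M$ decays like $e^{-c/\tau}$, so $X_t\to0$. Yet $u$ is not a gradient.

## 6 CONCLUSION

For controllable additive-noise systems on $\mathbb R^n$, control consistency identifies the pinned bridge and its iteration converges globally. With state-dependent noise or angular variables, a control can be exactly self-consistent, reach the endpoint and still have the wrong law.

The convergence theorem concerns continuous time, exact kernels and Lipschitz forces. Discretization and the bias of approximate targets enter only through $\eta$, which (5) requires to be exponentially small in $\mathcal E$. We do not characterize all state-dependent noises for which identification holds.

## A PROOFS FOR ADDITIVE NOISE

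Constants $c,C>0$ are structural, and may also depend on $R$ when $\mathcal V_R$ is involved. We write $w_t=w(t,X_t)$, and $w_s=w(s,x)$ at the starting point. Note that $w^2\ge n\ge1$.

### A.1 Gramian Bounds and Guided Moments

**Lemma A.1.** *There is a structural $\kappa_0$ such that, for $0\le t\le\ell\le T$ and $0<\ell'\le\ell$,*
$$\|\Gamma_\ell^{-1/2}e^{-At}G\|^2\le\kappa_0/\ell,\qquad \Gamma_\ell\preceq(\ell/\ell')^{\kappa_0}\Gamma_{\ell'}.$$

The case $t=0$ is the first-layer estimate of Anonymous (2027, Corollary B.3).

*Proof.* Fix $a\in\mathbb R^n$. Each coordinate $\phi_i$ of $\phi(r)=G^\top e^{-A^\top\ell r}a$ solves a monic linear ODE. Its order is the degree of the minimal polynomial of $A$, and its characteristic roots have modulus at most $T\|A\|$. These equations, together with unit initial data, form a compact set. Hence $\sup_{[0,1]}\phi_i^2\le\kappa_0\int_0^1\phi_i^2$.

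Summing over $i$ gives $|G^\top e^{-A^\top t}a|^2\le\kappa_0\ell^{-1}a^\top\Gamma_\ell a$, which is the first claim. At $t=\ell$ it reads $\partial_\ell\Gamma_\ell\preceq\kappa_0\Gamma_\ell/\ell$. Integration gives the second claim. □

Consequently,
$$|v^g|\le C(T-t)^{-1/2}w,\qquad |x|+|f|\le Cw,\qquad \|k_{s,r}\|\le\kappa_0/(T-s). \tag{7}$$

**Lemma A.2.** *Every $v\in\mathcal V_R$ is pinned. For $s\le t<T$,*
$$\mathbb E^v_{s,x}e^{cw_t^2}\le e^{Cw_s^2},\qquad\text{and hence}\qquad \mathbb E^v_{s,x}w_t^4\le Cw_s^4 .$$

*Proof.* Put $g=v-v^g$, $\Gamma=\Gamma_{T-t}$ and $A_t=A-GG^\top\Gamma^{-1}$. Along the controlled path,
$$dz=A_tz\,dt-G(g+f)\,dt-G\,dB,\qquad \tfrac{d}{dt}\Gamma=A_t\Gamma+\Gamma A_t^\top+GG^\top .$$
Write $z=z'+z''$, where $dz''=A_tz''dt-G\,dB$ and $z''_s=0$. The covariance of $z''$ solves the same Lyapunov equation as $\Gamma$, with zero initial value, so it is at most $\Gamma$. Thus $N_t=|\Gamma^{-1/2}z''_t|$ satisfies $\mathbb Ee^{N_t^2/4}\le2^{n/2}$.

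With $q=G^\top\Gamma^{-1}z'$,
$$\tfrac d{dt}|\Gamma^{-1/2}z'|^2=-|q|^2-2q\cdot(g+f)\le|g+f|^2\le Cw_t^2 .$$
Gronwall's lemma gives $w_t^2\le C(w_s^2+N_t^2+\int_s^tN_r^2dr)$. Jensen's inequality gives the exponential bound.

By (7), $\mathbb E\int_s^T|v|\,dr\le Cw_s$, so $X_t$ converges almost surely. The limit is $y$ because $\mathbb E|z_t|^2\le C(T-t)w_s^2$. □

### A.2 Exact Targets

Along a path, $\int_s^t J_{r|s}^{-1}GK_r\,dr=\Xi$ holds exactly when the solution of
$$\dot\zeta=(A+G\nabla f)\zeta-GK,\qquad \zeta_s=\Xi, \tag{8}$$
vanishes at $t$. For the kernel (3), that solution is $\zeta_\ell(r-s)\Xi$, which vanishes at $s+\ell$. Lemma A.1 and backward integration from $s+\ell$ give
$$\|\zeta_\ell\,\Xi\|\le C\ell^{1/2}\|\Gamma_\ell^{-1/2}\Xi\|,\qquad \|K^{\ell,\Xi}\|\le C\ell^{-1/2}\|\Gamma_\ell^{-1/2}\Xi\|. \tag{9}$$
For $\Xi=G$ these bounds are $C$ and $C/\ell$. This verifies (2) for the window kernel, with $\kappa=C(1+1/\ell_0)$. For SC1, (2) follows from $\|G^{-1}J_{r|s}G-I\|\le C(r-s)$.

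**Proof of Proposition 4.2.** Since $X_T=y$, variation of constants gives
$$z(s,x)=\int_s^Te^{-A(r-s)}G\,[(f+v)\,dr+dB_r].$$
Gronwall's lemma gives $\sup_r\mathbb E|X_r|\le C(w_s+\mathbb E\int_s^T|v|\,dr)$, so all terms are integrable. Multiplying by $G^\top\Gamma_{T-s}^{-1}$ and taking expectations proves (4). With (7), it also gives
$$|\mathcal Tv-v^g|(s,x)\le C\Big(w_s+\mathbb E^v_{s,x}\int_s^T|v|\,dr\Big). \tag{10}$$

Now let $v=G^\top u$ with $u$ self-consistent. By the Markov property, $Y_r=J_{r|s}^\top u(r,X_r)$ is a martingale on $[s,T)$. Let $K'$ be bounded, adapted and supported in $[s,t']$ with $t'<T$. Suppose $\int J_{r|s}^{-1}GK'_r\,dr=\Xi$ is deterministic. Then
$$\mathbb E\int K_r'^\top v\,dr=\mathbb E\int(J_{r|s}^{-1}GK'_r)^\top Y_{t'}\,dr=\Xi^\top u(s,x). \tag{11}$$

The kernel $K$ may extend to $T$, so we approximate it. Let $\zeta$ solve (8) with $\Xi=G$. Then $\zeta_T=0$, and $K-\nabla f\,\zeta$ is bounded by a constant $C_s$ depending on $s$. Backward integration and Lemma A.1 give $\|\Gamma_{T-t}^{-1/2}\zeta_t\|\le C_s\sqrt{T-t}$.

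Let $K'$ equal $K$ before time $t$, and the kernel $K^{(T-t)/2,\,\zeta_t}_{t,r}$ afterwards. By (9) and Lemma A.1, $K'$ is bounded uniformly in $t$. It satisfies (11) with $\Xi=G$. Let $t\uparrow T$. Dominated convergence gives $\mathcal Tv=v$. □

### A.3 The Doob Bridge

**Lemma A.3.** *The transition density has a version continuous in $y$, and $h$ is positive and $C^1$ in $x$. The covector $u^\star$ is self-consistent, $v^\star\in\mathcal V_{R_\star}$ for a structural $R_\star$, and $\mathcal Tv^\star=v^\star$.*

*Proof.* **Density bounds.** For $f=0$ the density is
$$\tilde h=\mathcal N_{T-s}^{-1}e^{-D^2/2},\qquad \mathcal N_\ell=(2\pi)^{n/2}e^{\ell\operatorname{tr}A}(\det\Gamma_\ell)^{1/2}.$$
By Lemma A.1,
$$\log(\mathcal N_\ell/\mathcal N_{\ell'})\le Cn\,(1+\log(\ell/\ell'))\qquad(\ell'\le\ell). \tag{12}$$
Switch $f$ off after time $t<T$. The resulting density at $y$ is continuous in $y$. By Itô's formula and Girsanov's theorem, it equals
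$$h_t(s,x)=\mathbb E^{\mathbb P}_{s,x}\tilde h(t,X_t)=\tilde h(s,x)\,\mathbb E^{v^g}_{s,x}\exp\int_s^tf\cdot v^g\,dr .$$
Let $\mu(dr)=dr/(2\sqrt{(T-s)(T-r)})$, a probability measure on $[s,T]$. By (7),
$$\int_s^T|f\cdot v^g|\,dr\le C\sqrt{T-s}\int w_r^2\,d\mu.$$
Lemma A.2 and Jensen's inequality give a structural $\delta\in(0,T]$ such that, for $T-s\le\delta$,
$$\mathbb E^{v^g}_{s,x}\exp\Big(2\int_s^T|f\cdot v^g|\,dr\Big)\le e^{w_s^2/4},\qquad h_t\le\mathcal N_{T-s}^{-1}e^{(\Lambda^2-D^2)/4}. \tag{13}$$

The $L^2$ norm of $\int_t^T|f\cdot v^g|\,dr$ is at most $C\sqrt{T-t}\,w_s^2$. For such $s$, Cauchy–Schwarz therefore shows that $h_t$ converges locally uniformly in $(x,y)$ as $t\uparrow T$. For earlier $s$, use $h_t(s,x)=\mathbb E^{\mathbb P}_{s,x}h_t(T-\delta,X_{T-\delta})$ and dominated convergence to get local uniformity in $y$.

The terminal laws converge weakly, so the limit $h$ is the continuous transition density. Moreover $h(t,X_t)$ is a $\mathbb P$-martingale. Jensen's inequality from below, and (12)–(13) from above, give for all $s$
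$$e^{-Cw_s^2}\le\mathcal N_{T-s}\,h(s,x)\le e^{C\Lambda^2}. \tag{14}$$

**Self-consistency.** Fix $s<t<T$ and $a\in\mathbb R^n$. Shifting the path by $\zeta_{t-s}(r-s)a$ moves its start to $x+a$ and leaves $X_t$ unchanged. Girsanov's theorem gives
$$h(s,x+a)=\mathbb E^{\mathbb P}_{s,x}\big[h(t,X_t)\,e^{\int q\cdot dW-\frac12\int|q|^2dr}\big],$$
$$q_r=G^\top e^{-A^\top(r-s)}\Gamma_{t-s}^{-1}a+f(r,X_r+\zeta_{t-s}(r-s)a)-f(r,X_r).$$
The shift $q$ is $C^1$ in $a$ with bounded derivative, and $h(t,\cdot)$ is bounded. So $h(s,\cdot)$ is $C^1$ with bounded gradient.

Hence $\nabla h(s,x)=\mathbb E^{\mathbb P}_{s,x}[J_{t|s}^\top\nabla h(t,X_t)]$, and the Clark–Ocone formula gives $dh(t,X_t)=h\,v^\star\cdot dW$. Thus the $h$-transform of $\mathbb P$ is $\mathbb Q^{v^\star}$. Dividing the gradient identity by $h(s,x)$ gives (1).

**Pinning.** Girsanov's entropy identity, (12) and (14) give
$$\tfrac12\mathbb E^\star_{s,x}\int_s^t|v^\star|^2dr=\mathbb E^\star_{s,x}\log\frac{h(t,X_t)}{h(s,x)}\le Cw_s^2\Big(1+\log\frac{T-s}{T-t}\Big).$$
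Apply Cauchy–Schwarz between consecutive times $T-2^{-i}(T-s)$ and sum. This gives $\mathbb E^\star_{s,x}\int_s^T|v^\star|\,dr\le Cw_s$, so $X_t$ converges almost surely.

By (12)–(13), $h(t,\cdot)\to0$ uniformly outside each neighborhood of $y$, so the limit is $y$. Thus $v^\star$ is pinned. Proposition 4.2 and (10) finish the proof. □

### A.4 The Entropy Estimate

Let $R\ge R_\star$ and $v\in\mathcal V_R$. Then $|v-v^\star|\le2Rw$. By Lemma A.2, this difference has finite energy under both laws. The laws are therefore equivalent on the whole interval $[s,T]$, and
$$H_v(s,x):=\mathbb E^\star_{s,x}\int_s^T|v-v^\star|^2dr=2\,\mathrm{KL}(\mathbb Q^\star_{s,x}\|\mathbb Q^v_{s,x})\le Cw_s^2 .$$

**Lemma A.4.** $|\mathcal Tv-v^\star|^2\le Cw^2\min(1,H_v)$.

*Proof.* By (4) and $\mathcal Tv^\star=v^\star$,
$$\mathcal Tv-v^\star=(\mathbb E^v-\mathbb E^\star)\Phi_v+\mathbb E^\star\int_s^T(K-k)^\top(v-v^\star)\,dr .$$
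By (7),
$$|\Phi_v|\le C\int_s^T\big[(T-r)^{-1/2}+(T-s)^{-1}\big]w_r\,dr.$$
So its $L^2$ norm is at most $Cw_s$ under both laws.

Let $q,q^\star$ be the densities of these laws with respect to a common measure. Factoring $q-q^\star$ and using Cauchy–Schwarz bounds the first term by $Cw_s\|\sqrt q-\sqrt{q^\star}\|_2$. This Hellinger norm has square at most $\min(2,H_v/2)$. The second term has square at most $\kappa^2TH_v\le Cw_s^2\min(1,H_v)$. □

Now start all laws at $(0,x_0)$, and put
$$\mathcal H_v(\tau)=\mathbb E^\star\int_{T-\tau}^T|v-v^\star|^2dr=\mathbb E^\star H_v(T-\tau,X_{T-\tau}).$$
Take expectations in Lemma A.4 and split according to whether $w^2\le C(\mathcal E+\lambda)$. Lemma A.2 controls the complementary event. For every $\lambda\ge0$ we obtain
$$\mathbb E^\star|\mathcal Tv-v^\star|^2(T-\tau,X_{T-\tau})\le C_0\big[(\mathcal E+\lambda)\,\mathcal H_v(\tau)+e^{-\lambda}\big]. \tag{15}$$

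### A.5 Proofs of Theorems 4.3 and 4.1

**Transfer of the regression error.** Let
$$\mathsf e=\int_0^T|v_{j+1}-\bar v_{j+1}|^2dt,\qquad Z=d\mathbb Q^\star/d\mathbb Q^{v_j}.$$
Since $\mathsf e\le4R^2\int w_t^2dt$, we have $\mathbb E^\star\mathsf e^2\le C\mathcal E^2$. For a sufficiently small $\nu\in(0,1]$, Cauchy–Schwarz and Lemma A.2 give
$$\mathbb E^\star Z^\nu\le\Big(\mathbb E^\star\exp\Big[(2\nu^2+\nu)\int_0^T|v_j-v^\star|^2dt\Big]\Big)^{1/2}\le e^{C\mathcal E}.$$
With $\gamma=\nu/4$, Hölder's inequality gives
$$\mathbb E^\star\mathsf e\le\big(\mathbb E^\star[\mathsf e/Z]\big)^\gamma\big(\mathbb E^\star[\mathsf eZ^{\gamma/(1-\gamma)}]\big)^{1-\gamma}\le e^{C\mathcal E}\eta^\gamma=:\rho^2\bar\eta .$$

**A decreasing barrier.** The projection $\Pi_R$ is pointwise nonexpansive and fixes $v^\star$. Convexity and Young's inequality yield
$$\mathcal H_{v_{j+1}}\le(1+\tfrac\rho4)\big[(1-\rho)\mathcal H_{v_j}+\rho I_j\big]+5\rho\bar\eta,\qquad I_j(\tau)=\mathbb E^\star\int_{T-\tau}^T|\mathcal Tv_j-v^\star|^2dr. \tag{16}$$
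Choose $M=C\mathcal E\ge20$ so that $\mathcal H_v\le M$ for all $v\in\mathcal V_R$. Put $a=8C_0$ and
$$S_\lambda(\tau)=M\exp\big(a\mathcal E\tau-\lambda e^{-a\tau}\big).$$
Suppose $\mathcal H_{v_j}\le S_\lambda$ on $[0,T]$, with $\lambda\ge0$ and $e^{-\lambda}\ge\bar\eta$. Apply (15) with $\lambda e^{-a\tau}$ in place of $\lambda$:
$$I_j'\le2C_0(\mathcal E+\lambda e^{-a\tau})S_\lambda=\tfrac14S_\lambda' .$$
Thus $I_j\le S_\lambda/4$. Also $5\rho\bar\eta\le\rho S_\lambda/4$. So (16) gives
$$\mathcal H_{v_{j+1}}\le(1-\rho/4)S_\lambda\le S_{\lambda+\rho/4}.$$

If $\bar\eta\le1$, induction gives $\mathcal H_{v_j}\le S_{\lambda_j}$ with $\lambda_j=\min(\rho j/4,\log(1/\bar\eta))$. With $\theta_0=\min(e^{-aT},1/2)$, it follows that
$$\mathcal H_{v_j}(T)\le Me^{a\mathcal ET}\big(e^{-\theta_0\rho j/4}+\bar\eta^{\theta_0}\big).$$
This also holds trivially if $\bar\eta>1$. It proves (5) with $\theta=\gamma\theta_0$.

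**Uniqueness.** By (10), a pinned fixed point $v$ lies in some $\mathcal V_R$. Apply (5) to the constant sequence $v_j=v$, with $\eta=0$ and any $(s,x)$ as starting point. Letting $j\to\infty$ gives $H_v\equiv0$. Lemma A.4 then gives $v=\mathcal Tv=v^\star$ everywhere. This completes Theorem 4.3.

Let $u$ be self-consistent with pinned control. Proposition 4.2 now gives $G^\top u=v^\star$. Apply (11) to both $u$ and $u^\star$, using the kernel $K^{\ell,I}$ with $\ell<T-s$. The left sides coincide, so $u=u^\star$. Together with Lemma A.3, this proves Theorem 4.1. □

## B PROOF OF THEOREM 5.1

We use $\tau=T-t\in(0,1]$ as time variable and identify covectors with one-forms. We first construct a rotational solution up to an error $O(\tau^\infty)$, meaning $O(\tau^N)$ for every $N$. We then absorb that error into the reference drift.

### B.1 The Metric

Give the closed unit disc the metric $dr^2+\mathsf m(r)^2d\phi^2$, where $\mathsf m$ is smooth and positive for $r>0$, equals $r$ near $0$, and equals $1$ near $1$. Let $y$ be the center. Take a thin strip around a diameter and glue its two ends isometrically to form an annulus $\mathcal A$. The metric is flat near the seam, so it is smooth across it.

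The diameter becomes a geodesic loop through $y$. Let $o$ be the point where it crosses the seam. Near $o$ there are flat coordinates in which $r=1-|x_2|$.

Embed $\mathcal A$ in the plane so that these coordinates are Cartesian and $o=0$. Choose a metric $g$ on the plane with the following properties:

- It agrees with the given metric near the loop and dominates it on $\mathcal A$.
- It is so large near $\partial\mathcal A$ that any path from the loop leaving $\mathcal A$ has length above $2$.
- It is Euclidean outside a compact set.

Since $r$ is 1-Lipschitz on $\mathcal A$, the two halves of the loop are the only minimizing geodesics from $y$ to $o$. They are nonconjugate because $\mathsf m>0$. The neighboring geodesics to a point $x$ near $o$ have lengths $1\mp x_2$.

Let $V_1,V_2$ be the columns of $G=g^{-1/2}$. Choose $V_0$ so that $V_0+\frac12\sum V_j^2=\frac12\Delta_g$. Near $o$, and outside a compact set, $G=I$ and $V_0=0$. Let $p_\tau(x)$ be the heat kernel with pole $y$, and put $u^0=d\log p_\tau$.

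We use three classical facts. For every pole $y$ and $\tau\le1$ (Aronson, 1967; Sheu, 1991),
$$c\tau^{-1}e^{-C|x-y|^2/\tau}\le p_\tau\le C\tau^{-1}e^{-c|x-y|^2/\tau},\qquad |u^0|\le C\big(\tau^{-1/2}+|x-y|/\tau\big). \tag{17}$$
The third concerns a point joined to $y$ by finitely many minimizing geodesics, all nonconjugate. Near it,
$$p_\tau=\tau^{-1}\sum_i a_i(\tau,x)e^{-\ell_i(x)^2/2\tau},$$
where the $\ell_i$ are the lengths of the neighboring geodesics and the $a_i$ are smooth and positive up to $\tau=0$ (Molchanov, 1975; see Ludewig, 2019, for the expansion with derivatives).

On a small flat square $\mathcal O$ centered at $o$, and for small $\tau$, we therefore have
$$p_\tau=\tau^{-1}e^{-(1+x_2^2)/2\tau}\,e^{a(\tau,x)}\cosh\big(x_2/\tau+\vartheta(\tau,x)\big), \tag{18}$$
with $a$ and $\vartheta$ smooth up to $\tau=0$.

### B.2 The Self-Consistency Equation

Write $v_j=u(V_j)$, and let $\mathcal L$ denote the Lie derivative. Apply Itô's formula for one-forms (Kunita, 1990) with $dW^j=v_j\,dt+dB^j$. It shows that $J^\top u$ has drift $-J^\top\mathcal R(u)$, where
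$$\mathcal R(u)=\partial_\tau u-\mathcal L_{V_0}u-\sum_{j=1}^2\big(\tfrac12\mathcal L_{V_j}^2u+v_j\mathcal L_{V_j}u\big).$$
Let $\bar V=V_0+\sum v_jV_j$ be the controlled Stratonovich drift. Cartan's formula gives
$$\mathcal R(u)=\partial_\tau u-d\Big[u(V_0)+\tfrac12\sum_j(V_jv_j+v_j^2)\Big]-\mathcal F\,du,\qquad \mathcal F\omega=\iota_{\bar V}\omega+\tfrac12\sum_j\iota_{V_j}\mathcal L_{V_j}\omega. \tag{19}$$
In particular, $\mathcal R(u^0)=0$.

### B.3 A Displaced Shock

On $\mathcal O$, we have $\mathcal R(u)=\partial_\tau u-\frac12\Delta u-(u\cdot\nabla)u$. Put $\xi=x_2/\tau$ and $u=\tau^{-1}U(\tau,x_1,\xi)$. Then
$$-\tau^3\mathcal R(u)=\tfrac12\partial_\xi^2U+U_2\partial_\xi U+\tau\big[U_1\partial_1U+\partial_\xi(\xi U)\big]+\tau^2\big[\tfrac12\partial_1^2U-\partial_\tau U\big]. \tag{20}$$
By (18), the profile of $u^0$ is
$$U^0=\tanh(\xi+\vartheta)(e_2+\tau\nabla\vartheta)-\tau\xi e_2+\tau\nabla a,$$
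where $a$, $\vartheta$ and their gradients are evaluated at $(\tau,x_1,\tau\xi)$. This profile is smooth up to $\tau=0$, and its derivatives grow at most polynomially in $\xi$.

Fix a nonzero smooth function $\psi(x_1)$ with compact support inside the horizontal side of $\mathcal O$. With $\vartheta_0=\vartheta(0,x_1,0)$, put
$$\mathsf t_0=\tanh(\xi+\vartheta_0),\qquad \mathsf t=\tanh(\xi+\vartheta_0+\psi).$$
Let $\mathcal S$ be the Fréchet space of Schwartz functions of $(x_1,\xi)$ that vanish for $x_1\notin\operatorname{supp}\psi$. We seek a formal solution
$$U=U^0+\sum_{k\ge0}\tau^kP^k,\qquad P^k\in\mathcal S^2,\qquad P^0=(\mathsf t-\mathsf t_0)e_2 .$$

Subtract from (20) the same expression for $U^0$, which vanishes. Every remaining term contains some $P^k$, so all Taylor coefficients lie in $\mathcal S^2$. The coefficient of order zero vanishes because $\frac12\partial_\xi^2\mathsf t+\mathsf t\,\partial_\xi\mathsf t=0$. Since $U_1=0$ at $\tau=0$, the equation at order $k\ge1$ reads
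$$\mathcal D\,\partial_\xi P_1^k=F_1^k,\qquad \partial_\xi\mathcal DP_2^k=F_2^k,\qquad \mathcal D=\tfrac12\partial_\xi+\mathsf t, \tag{21}$$
where $F^k\in\mathcal S^2$ depends only on $P^0,\dots,P^{k-1}$.

For $F\in\mathcal S$, the equation $\mathcal Dq=F$ has the solution
$$q=2(1-\mathsf t^2)\int_0^\xi\frac{F}{1-\mathsf t^2}\,d\xi'\in\mathcal S.$$
The kernel of $\mathcal D$ consists of the $x_1$-dependent multiples of $1-\mathsf t^2$, whose integral is $2$. So $\int q\,d\xi$ can be prescribed freely. The first equation in (21) is therefore solvable in $\mathcal S$: prescribe zero integral for $\partial_\xi P_1^k$. The second is solvable if $\int F_2^k\,d\xi=0$, and then $\int P_2^k\,d\xi$ is free.

To find the solvability condition at order $k+1$, integrate the second component of the subtracted equation in $\xi$. Total derivatives drop out. With $[\,\cdot\,]_k$ denoting the coefficient of $\tau^k$ and $P^{-1}=0$, the condition is
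$$k\int P_2^k\,d\xi=\int\Big(\big[U_1\partial_1U_2-U_1^0\partial_1U_2^0\big]_k+\tfrac12\partial_1^2P_2^{k-1}\Big)d\xi .$$
For $k=0$ both sides vanish, whatever $\psi$ is. For $k\ge1$ the right side does not involve $P_2^k$, so the condition fixes the free integral. This constructs all $P^k$ by induction.

By Borel's lemma, there is a smooth $\mathcal S^2$-valued function $P(\tau)$ with Taylor series $\sum\tau^kP^k$, supported in the range of $\tau$ where (18) holds. Let $\chi(x_2)$ be a cutoff equal to $1$ near $0$ and supported inside the vertical side of $\mathcal O$. Set
$$\bar u=u^0+\tau^{-1}\chi(x_2)\,P(\tau,x_1,x_2/\tau).$$
Where $\chi\ne1$ we have $|\xi|\ge c/\tau$. Hence $S=\mathcal R(\bar u)$ is supported in $\mathcal O$ and is $O(\tau^\infty)$ with all its derivatives. Moreover,
$$\int\operatorname{curl}\bar u\,dx_2\;\longrightarrow\;\partial_1\int(\mathsf t-\mathsf t_0)\,d\xi=2\psi'(x_1)\qquad(\tau\downarrow0). \tag{22}$$
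Since $\mathcal O$ is at positive distance from $y$, the field $\bar u$ satisfies the bound in (6).

### B.4 Absorbing the Defect

For a one-form $\beta$, put $\beta_j=\beta(V_j)$. Replace $\bar u$ by $u=\bar u+\beta$, and replace the reference drift $V_0$ by $V_0-\sum\beta_jV_j$. This leaves $\bar V$ unchanged, and therefore also $\mathcal F$ and the controlled law. By (19), the new residual is
$$S+\partial_\tau\beta-d\Big[\beta(V_0)+\tfrac12\sum_j(V_j\beta_j-\beta_j^2)\Big]-\mathcal F\,d\beta . \tag{23}$$
We make it vanish by solving two linear equations.

**The curl.** Consider the equation for a two-form $\omega$,
$$\partial_\tau\omega=d\mathcal F\omega-dS,\qquad \omega|_{\tau=0}=0.$$
In the plane, two-forms are densities. On them, $d\mathcal F=\mathcal L_{\bar V}+\frac12\sum\mathcal L_{V_j}^2$ is the Fokker–Planck operator of the diffusion with Stratonovich drift $-\bar V$ and noise fields $V_j$.

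We have $|\bar V|\le C\langle x\rangle/\tau$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. Between times $\sigma<\tau$, the moment of $\langle x\rangle^k$ under this diffusion therefore grows by a factor of at most $(\tau/\sigma)^{C_k}$. Since $S=O(\tau^\infty)$, Duhamel's formula converges and gives a solution with
$$\int\langle x\rangle^k|\omega|=O(\tau^\infty)\qquad\text{for every }k.$$

Now rescale a parabolic cylinder of radius $c\tau/\langle x\rangle$ to unit size. By (17), the rescaled $u^0$ is a bounded solution of the uniformly parabolic system $\mathcal R(u^0)=0$. Its derivatives are thus bounded in the interior. The rescaled layer term has bounded derivatives by construction.

The equation for $\omega$ therefore has uniformly smooth coefficients on these cylinders. Interior estimates lose only powers of $\tau/\langle x\rangle$. It follows that $\omega$ and its time derivatives are Schwartz in $x$, with all seminorms $O(\tau^\infty)$. The same is true of
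$$\alpha=\int_0^\tau(\mathcal F\omega-S)\,d\tau',$$
and $d\alpha=\omega$.

**The potential.** Solve
$$\partial_\tau\Theta=\big(V_0-\alpha(V_0)\big)\Theta+\tfrac12\sum_j\big(V_j-\alpha(V_j)\big)^2\Theta,\qquad \Theta|_{\tau=0}=1.$$
This equation is uniformly parabolic, and its coefficients are bounded with all derivatives up to $\tau=0$. So $\Theta$ lies between two positive constants and has bounded derivatives.

Put $\beta=\alpha-d\log\Theta$. Then $d\beta=\omega$ and
$$(V_j-\alpha(V_j))^2\Theta=(\beta_j^2-V_j\beta_j)\Theta.$$
The bracket in (23) thus equals $-\partial_\tau\log\Theta$, and (23) vanishes.

Let $b$ be the Itô drift corresponding to $V_0-\sum\beta_jV_j$. It is smooth and bounded with all its derivatives. For this reference diffusion, $J^\top u$ is a local martingale. On preterminal intervals $u$ has linear growth, and $J$ solves a linear SDE with bounded coefficients because $\nabla G$ has compact support. So $J^\top u$ is a true martingale, which proves (1).

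Since $\beta$ is bounded and $d\beta=O(\tau^\infty)$, (22) gives (6).

### B.5 Pinning

Fix $(s,x)$ and put $D_r=|X_r-y|/\sqrt{T-r}$. Let $\bar{\mathbb Q}$ be the controlled law, which has drift $\bar V$. Let $\mathbb Q^0$ be the Brownian bridge of the metric $g$, which has covector $u^0$. The Gaussian bounds (17), applied to the bridge density, give
$$\mathbb E^0e^{cD_r^2}\le Ce^{CD_s^2}\qquad(s\le r<T). \tag{24}$$

Consider the bounded function
$$\varphi=\chi(x_2)\big[\log\cosh(\xi+\vartheta_0+\psi)-\log\cosh(\xi+\vartheta_0)\big].$$
On $\mathcal O$,
$$\bar u=\tau^{-1}(\mathsf t-x_2)e_2+O(1),\qquad \bar u-u^0=\tau^{-1}(\mathsf t-\mathsf t_0)e_2+O(1)=\nabla\varphi+O(1).$$
Also $\partial_\tau\varphi=O(\tau^{-1})$ and $\Delta\varphi=\tau^{-2}(\mathsf t_0^2-\mathsf t^2)+O(\tau^{-1})$. Since $x_2(\mathsf t-\mathsf t_0)=O(\tau)$, these give
$$\big(-\partial_\tau+\tfrac12\Delta+\bar u\cdot\nabla\big)\varphi=\tfrac12|\bar u-u^0|^2+O(\tau^{-1}).$$
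All terms vanish outside $\mathcal O$, so the error is at most $C_1|x-y|/\tau$.

Let $\mathcal K_t<\infty$ be the relative entropy of $\bar{\mathbb Q}$ with respect to $\mathbb Q^0$ on $[s,t]$, and put $I_t=\int_s^tD_r(T-r)^{-1/2}dr$. Itô's formula for $\varphi$, followed by the entropy inequality, gives
$$\mathcal K_t=\tfrac12\bar{\mathbb E}\int_s^t|\bar u-u^0|^2dr\le C+C_1\bar{\mathbb E}I_t\le C+\tfrac12\mathcal K_t+\tfrac12\log\mathbb E^0e^{2C_1I_t}.$$
With $\mu$ as in Lemma A.3 and $c$ as in (24), we have $2C_1I_T\le C+c\int D_r^2\,d\mu$. Jensen's inequality and (24) then give $\mathcal K_t\le C(1+D_s^2)$, uniformly in $t<T$.

Thus $\bar{\mathbb Q}\ll\mathbb Q^0$ on the whole interval, so $X_t\to y$ almost surely. The entropy inequality and (24) also give $\bar{\mathbb E}D_r^2\le C(1+D_s^2)$. By (6),
$$\bar{\mathbb E}\int_s^T|G^\top u|\,dr\le C(1+D_s),$$
so the control is pinned.

Finally, the Doob covector of $(b,G)$ is a gradient and $u$ is not. The two controlled drifts therefore differ on an open subset of $(0,T)\times\mathbb R^2$. By ellipticity, this set is visited with positive probability from every $x_0$, so the two laws differ. □
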